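# Sublinear Losses and the Power of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eldan and Shamir exhibited an essentially radial function on $\mathbb R^d$ that a small 3-layer network computes, but that requires width $e^{\Omega(d)}$ with 2 layers under the squared loss. We determine how far the loss in this theorem can be weakened. Lower bounds of this order hold for every loss that grows at least linearly, and fail for every sublinear loss. Under any sublinear loss, the Eldan–Shamir function and the other standard examples are approximated by 2-layer networks of width $\exp(d^{1-c})$, where $c>0$ is universal. In particular, one such network works in $L_p$ for all $p<1$ at once. The main tool is a random hash function with the following property: multiplying any symmetric Boolean function by a nontrivial character of the hash lowers its $L_1$-approximate degree to about $n^{1-c}$.

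## 1 Introduction and Main Result

Eldan and Shamir [11] proved that one extra layer can save a factor of $e^{\Omega(d)}$ in the width of a neural network. Their theorem allows almost any activation and arbitrary weights. It does, however, fix the squared loss and a linear output neuron, so a network can be charged heavily for large errors on very few inputs. We ask how much of the lower bound is due to this choice: *for which losses does the exponential separation survive?*

A 2-layer network of width $w$ is a function $\mathbf x\mapsto\sum_{i=1}^w v_i\sigma(\langle \mathbf w_i,\mathbf x\rangle+b_i)$. Throughout, $\sigma$ satisfies the two assumptions of [11], which cover the ReLU, the sigmoid and the threshold.

**Assumption 1.** There is $c_\sigma\ge1$ with the following property. Every $L$-Lipschitz function on $\mathbb R$ that is constant outside $[-R,R]$ is uniformly within $\delta$ of a constant plus a univariate 2-layer network of width at most $c_\sigma RL/\delta$.

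**Assumption 2.** The function $\sigma$ is Borel and grows at most polynomially.

Our targets are the functions computed by a second-layer unit with fan-in $n$.

**Definition 1.** An *$(n,M)$-superposition* is a function
$$g(\mathbf x)=G\Big(\sum_{i=1}^n h_i(\langle\mathbf u_i,\mathbf x\rangle)\Big),$$
where $\|\mathbf u_i\|\le1$, and $G:\mathbb R\to[-1,1]$ and $h_i:\mathbb R\to\mathbb R$ are $M$-Lipschitz. A probability measure $\mu$ on $\mathbb R^d$ has *scale $M$* if $\mu(\|\mathbf x\|>r)\le M/r$ for all $r>0$.

For example, a radial function $G(\|\mathbf x\|^2)$ that is constant outside the ball of radius $R$ is a superposition with $n=d$ and $h_i(y)=\min\{y^2,R^2\}$. The hard functions of [9, 16, 17, 19] also have this form on the supports of their distributions, with $n=O(d)$ and $M=\mathrm{poly}(d)$ (taking real and imaginary parts in [17]).

**Theorem 1.** *There are universal constants $c,C>0$ such that the following holds. Let $n,M\ge2$ and $\epsilon\in(0,1)$. For every $(n,M)$-superposition $g$ and every $\mu$ of scale $M$, there is a 2-layer network $f$ of width at most*
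$$c_\sigma\exp\big(C\,n^{1-c}\log^3(nM/\epsilon)\big)$$
*and a set $A\subseteq\mathbb R^d$ such that*
$$\mu(A)\le\epsilon,\qquad \int_{\mathbb R^d\setminus A}|f-g|\,d\mu\le\epsilon,\qquad \int_A|f-g|\,d\mu\le3 .$$

The last inequality is the essential one: the total error on the exceptional set stays bounded however small the set is. By Hölder's inequality, the same network satisfies
$$\mathbb E_\mu|f-g|^p\le\epsilon^p+3\epsilon^{1-p}\qquad\text{for all }0<p<1. \tag{1}$$

Call $\ell:[0,\infty)\to[0,\infty)$ a *loss* if it is continuous, nondecreasing, and vanishes exactly at $0$. Theorem 1 and a short lower bound place the boundary at linear growth.

**Theorem 2.** *Let $\ell$ be a loss, and let $c$ be as in Theorem 1.*

1. *Suppose $\ell(u)/u\to0$ as $u\to\infty$. Fix $a\ge1$ and $\epsilon>0$, and let $d$ be large enough. For every $(d,d^a)$-superposition $g$ and every $\mu$ of scale $d^a$, some 2-layer network $f$ of width at most $c_\sigma\exp(d^{1-c/2})$ has $\mathbb E_\mu\,\ell(|f-g|)\le\epsilon$.*
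2. *Suppose $\liminf_{u\to\infty}\ell(u)/u>0$. For large $d$, there is a radial $(d,d^3)$-superposition $g$ and a measure $\mu$ of scale $2$ such that every 2-layer network $f$ of width at most $d^{d/4}$ has $\mathbb E_\mu\,\ell(|f-g|)\ge c_\ell$. Here $c_\ell>0$ depends only on $\ell$.*

Theorem 1 is sketched in Sec. 2 and proved in Sec. 4. Theorem 2 is proved in Appendix B. Its second part is a variant of the tube argument of [11], included to show that the first part is sharp.

**Remark 1 (The original instance).** Let $g,\mu$ be the pair constructed in [11] for the ReLU. By Sec. 4.4 and Appendix A there, $g/2$ is a $(d,\mathrm{poly}(d))$-superposition. By the Bessel estimate in Appendix C there, the density of $\|\mathbf x\|$ is at most $1.3\sqrt d/r^2$ for $r\ge\sqrt d$, so $\mu$ has scale $1.3\sqrt d$. Take $\epsilon=\exp(-d^{c/6})$ in (1). For large $d$, a single 2-layer network of width $\exp(d^{1-c/6})$ then satisfies
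$$\mathbb E_\mu|f-g|^p\le8\exp\big(-\min\{p,1-p\}\,d^{c/6}\big)\qquad\text{for all }0<p<1 .$$

**Remark 2 (General 3-layer networks).** Consider a 3-layer network of width $n\le\mathrm{poly}(d)$, with a Lipschitz activation and polynomially bounded parameters, on a ball of polynomial radius. It is a combination of $n$ superpositions with polynomially bounded coefficients. Since $|\cdot|^p$ is subadditive, (1) approximates it in $L_p$, for any fixed $p<1$, with width $\exp(n^{1-c}\,\mathrm{polylog}\,d)$. Hence no such network of width at most $d^{1+c}$ gives an $e^{\Omega(d)}$ separation in $L_p$.

**Remark 3 (The exponent).** Our constant $c$ is very small, and we do not determine its best value. If the bound on $\int_A|f-g|$ is dropped, a much easier argument gives width $\exp(\sqrt n\,\mathrm{polylog})$. This suffices for bounded losses, and for the squared loss when the output neuron clips its value. In the other direction, a recent theorem of Wunderlich [18] implies that the width or the parameters of a ReLU network must sometimes be $\exp(\Omega(d^{1/4}))$. Both statements are proved in Appendix C.

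### Related Work

The separation of [11] has been extended to spheres [9], to non-radial targets [17], to $O(1)$-Lipschitz targets on the unit ball [16], to Gaussian inputs [7], to product distributions of optimal radius [19], and to greater depths [14]. These results are all stated for the squared loss. Subexponential upper bounds are known when the Lipschitz constant and the domain are small enough [13, 15, 17, 19]. Those bounds hold in $L_2$ or $L_\infty$, so they cannot apply to the hard instances themselves. We know of no earlier subexponential upper bound for these instances under any loss $|u|^p$.

The closest constructions are in circuit complexity. Parity agrees on most inputs with the sign of a polynomial of degree $O(\sqrt n)$ [4]. Alman and Williams [2, 3] gave probabilistic polynomials of this degree for all symmetric functions, and applied them to matrix rigidity; see [8, 18] for recent developments. The bound in Remark 3 adapts this idea. Such polynomials are accurate on a window of likely values and enormous outside it, so they do not give the third inequality of Theorem 1.

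Several of our ingredients have precedents. Cancelling a Fourier coefficient by a tall, thin spike is the classical reason why $L_p$ has trivial dual for $p<1$ [10]. Comparators placed on an expander appear in sorting networks [1]. A tree of carries is used in [8] to build sparse polynomials over $\mathbb F_3$. Complex noise operators are a standard tool for polynomial inequalities on the cube [12]. The fact that degree can behave differently below $L_2$ is also seen in a recent counterexample to heat smoothing [20], and we claim no novelty for that general phenomenon. Our contribution is to exploit it for prescribed functions such as parity, whose own $L_1$-approximate degree is maximal.

## 2 Proof Sketch

After rounding, $g$ is a function of a sum of $n$ integers, each determined by one projection of $\mathbf x$. A polynomial of degree $k$ in the digits of these integers can be turned into a network of width $\exp(\tilde O(k))$. The model problem is therefore to approximate the parity $\chi$ of $n$ bits with degree $n^{1-c}$. This is impossible in $L_1$, since $\chi$ is bounded and orthogonal to all polynomials of lower degree.

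We change the target on a small set. For any map $H$ into $\mathbb F_2^s$,
$$1-2^s\mathbf 1\{H=0\}=-\sum_{\mathbf q\in\mathbb F_2^s\setminus\{0\}}(-1)^{\langle\mathbf q,H\rangle}. \tag{2}$$
If $H$ is uniform, multiplying $\chi$ by the left side creates an error of total mass $1$ on a set of measure $2^{-s}$. It remains to find $H$ such that each *masked* function $\chi\cdot(-1)^{\langle\mathbf q,H\rangle}$ is $L_1$-close to a polynomial of low degree. A linear $H$ only brings the degree down to about $n/2$.

The source of further savings is the AND gate. In $\pm1$ notation, a product of $m$ disjoint ANDs has its Fourier weight concentrated near degree $m$. Nevertheless, it is exponentially close in $L_1$ to a polynomial of degree $(1-\gamma)m$, for a constant $\gamma>0$.

To use this repeatedly, we add up the input along a tree. Between consecutive levels we insert comparators $(y,y')\mapsto(y\wedge y',y\vee y')$ along the edges of an expander. Comparators preserve the sum. Consider the parity of a set $T$ of nodes in one level. Each edge leaving $T$ contributes an AND or an OR. So if $T$ is not nearly the whole level, its parity is approximated by parities in the next level whose density is smaller by a constant factor. The hash $H$ supplies the first step away from the whole level. After $\Theta(\log n)$ levels the density is $n^{-\Omega(1)}$.

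For general functions of the sum, we run this process on $\Theta(\log n)$ binary digits, starting each a few levels after the previous one. This determines the sum modulo a small power of $n$, and a Taylor expansion handles the rest.

## 3 Preliminaries

We write $\mathrm i=\sqrt{-1}$, $|\mathbf z|=\sum_i z_i$ for a vector of nonnegative integers, and $\|f\|_\mu=\int|f|\,d\mu$. Constants in $O(\cdot)$ are universal. For real $y$ and integer $m\ge1$, Taylor's theorem gives
$$\Big|e^{\mathrm iy}-\sum_{r<m}\frac{(\mathrm iy)^r}{r!}\Big|\le\Big(\frac{e|y|}{m}\Big)^m. \tag{3}$$

**Cost.** A complex-valued function of $z_1,\dots,z_n$ has *cost $k$* if it is a finite sum
$$\sum_r a_r\prod_{i\in I_r}\psi_{r,i}(z_i),\qquad |I_r|\le k,\quad|\psi_{r,i}|\le1,\quad\sum_r|a_r|\le2^k .$$
Costs add under multiplication. Taking a linear combination with coefficients of total modulus at most $2^{k'}$ adds at most $k'$ to the cost.

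**Expanders.** There is $\kappa\in(0,1)$ such that, for every even $m\ge4$ and every $K$ divisible by $3$, some $K$-regular loopless multigraph on $m$ vertices has at least $\kappa K\min\{|T|,m-|T|\}$ edges leaving each vertex set $T$. For this, take a cubic expander [6] and repeat each edge $K/3$ times.

**Codes.** If $m\ge10s$, some linear map $\mathbb F_2^s\to\mathbb F_2^m$ sends every nonzero vector to a vector of weight at least $m/4$. Indeed, a random linear map fails with probability at most $2^se^{-m/8}<1$.

## 4 Proof of Theorem 1

Most of the work lies in the following statement. The proofs of three lemmas are deferred to Appendix A.

**Proposition 1.** *There is a universal $c\in(0,\frac12]$ such that, for all integers $n\ge2$ and $s\ge\log_2n$, there is a random map $H:\{0,1\}^n\to\mathbb F_2^s$ with the following properties.*

1. *For each $\mathbf z$, the value $H(\mathbf z)$ is uniformly distributed.*
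2. *For each $\omega\in\mathbb R$ and each nonzero $\mathbf q\in\mathbb F_2^s$, there is a random function $P$ of cost $O(n^{1-c}s^c)$, defined on the same probability space as $H$, such that*
$$\mathbb E\,\big|P(\mathbf z)-e^{\mathrm i\omega|\mathbf z|}(-1)^{\langle\mathbf q,H(\mathbf z)\rangle}\big|\le2^{-4s}\qquad\text{for every }\mathbf z .$$

### 4.1 Constructions

**Parameters.** Let $\gamma\in(0,1)$ be the constant of Lemma 1 below. Put $\beta=\gamma\kappa/16$ and $\rho=1-\beta/2$. Choose a positive integer $\tau$, and then a multiple $K$ of $6$, such that
$$\theta:=\rho^\tau\le\beta/32,\qquad\rho K\ge1/\theta .$$
All of these are universal constants. Let $j_*$ and $j_0$ be the least integers with $K^{j_*}\ge n$ and $K^{j_0}\ge10s$. Set
$$b=\Big\lfloor\frac{j_*-j_0}{2\tau}\Big\rfloor,\qquad j_v=j_0+\tau v,\qquad k_{j,v}=K^j\rho^{\,j-j_v}.$$

If $b<1$, then $n=O(s)$. In this case Proposition 1 holds with $H$ a uniformly random constant and $P=\pm\prod_ie^{\mathrm i\omega z_i}$. So assume $b\ge1$. Then $b\le j_*\le s\le n$ and $j_b\le j_*$.

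A *cell* is a pair $\pi=(j,v)$ with $0\le j<j_*$ and $1\le v\le b$. It is *active* if $j\ge j_v$, and it is a *starting cell* if $j=j_v-1$. We order pairs coordinatewise. Every cell has $k_\pi\ge1$, and active cells have $k_\pi\ge10s$. Lowering either coordinate by one multiplies $k_\pi$ by at most $\theta$, so
$$\sum_{\pi'<\pi}k_{\pi'}\le\big((1-\theta)^{-2}-1\big)k_\pi\le3\theta k_\pi. \tag{4}$$
This also holds for $\pi=(j_*,b)$.

**The circuit.** Take the complete $K$-ary tree with levels $V_0,\dots,V_{j_*}$, where $|V_j|=K^j$. Place $\mathbf z$, padded with zeros, on the leaves. For $1\le j<j_*$, fix a $K$-regular expander on $V_j$, and assign the $K$ children of each node to its $K$ edges. The edges then match the nodes of $V_{j+1}$ in pairs.

Each node $u$ receives an independent uniform *offset* $R_u\in\mathbb Z_{2^b}$ and computes a value $Y_u\in\mathbb Z_{2^b}$. Their binary digits are $R_{u,v}$ and $y_{u,v}$, with $v=1$ the most significant. At a leaf, $Y_u=z_u+R_u$.

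Level $j$ is computed from level $j+1$ in two steps. First, if $(j,v)$ is active, the $v$-th digits $(y,y')$ of each matched pair in $V_{j+1}$ are replaced by $(y\wedge y',y\vee y')$. If $(j,v)$ is inactive, they are left unchanged. Call the resulting digits $\tilde y_{u',v}$. Second, each $u\in V_j$ adds its children and its offset by long addition:
$$R_{u,v}+c_{u,v}+\sum_{u'\text{ child of }u}\tilde y_{u',v}=y_{u,v}+2c_{u,v-1}\qquad(v=b,\dots,1). \tag{5}$$
Here $c_{u,b}=0$, and by induction all carries $c_{u,v}$ lie in $\{0,\dots,K\}$.

Comparators preserve the sum of the two digits, so
$$Y_{\rm root}=|\mathbf z|+\sum_uR_u\pmod{2^b}. \tag{6}$$
Moreover, each $Y_u$ is $R_u$ plus a function of the input and of deeper offsets. Hence, *for each fixed $\mathbf z$, all the digits $y_{u,v}$ are independent uniform bits.*

For sets $T,D$ within one level and for $\alpha\in\{0,\dots,K\}^D$, write
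$$\chi_{T,v}=(-1)^{\sum_{u\in T}y_{u,v}},\qquad\iota_{D,\alpha,v}=\mathbf 1\{c_{u,v}=\alpha_u\text{ for all }u\in D\}.$$

**The hash.** For each $v$, fix a code $\mathbb F_2^s\to\mathbb F_2^{V_{j_v-1}}$ as in Sec. 3. This is possible because $j_v-1\ge j_0$. Let $Z_v(\mathbf q)\subseteq V_{j_v}$ consist of the first $K/2$ children of each node in the support of the codeword of $\mathbf q$.

The sum $\sum_v\sum_{u\in Z_v(\mathbf q)}y_{u,v}$ modulo $2$ is linear in $\mathbf q$, so it equals $\langle\mathbf q,H_0(\mathbf z)\rangle$ for some $H_0(\mathbf z)\in\mathbb F_2^s$. Let $H$ be $H_0$ plus an independent uniform vector. Then part 1 of Proposition 1 holds, and
$$(-1)^{\langle\mathbf q,H(\mathbf z)\rangle}=\pm\prod_{v=1}^b\chi_{Z_v(\mathbf q),v}, \tag{7}$$
with a random sign that does not depend on $\mathbf z$. From now on, $\mathbf q\neq0$ is fixed.

### 4.2 Key Lemmas

The first lemma is the source of the saving in degree.

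**Lemma 1.** *There is $\gamma\in(0,1)$ such that the following holds for all $m\ge1$. Let $\psi=\prod_{i=1}^m(-1)^{y_i\circ_iy_i'}$ on $\{0,1\}^{2m}$, where each $\circ_i$ is $\wedge$ or $\vee$. Then some polynomial $p$ of degree at most $(1-\gamma)m$ satisfies $\mathbb E|\psi-p|\le e^{-\gamma m}$ under the uniform distribution.*

The second lemma rewrites a function of the outputs of a cell in terms of its inputs.

**Definition 2.** A *request* to the cell $(j,v)$ is a triple $(T,D,\alpha)$, with $T,D\subseteq V_j$ and $\alpha\in\{0,\dots,K\}^D$, such that $|D|\le2\theta k_{j,v}$ and, if the cell is active, $|T|\le\frac{15}{16}k_{j,v}$. Its *function* is $\chi_{T,v}\,\iota_{D,\alpha,v-1}$, multiplied by $\chi_{Z_v(\mathbf q),v}$ if the cell is a starting cell.

**Lemma 2.** *Fix a request to the cell $(j,v)$, and let $k=k_{j,v}$. There is a family of at most $2^{6Kk}$ triples $(T',D',\alpha')$, called replies, with $T'\subseteq V_{j+1}$ and $D'\subseteq V_j$. The family depends on neither $\mathbf z$ nor the offsets, and it has the following properties.*

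1. *Every reply has $|D'|\le2\theta k_{j,v+1}$. If $j+1\ge j_v$, it also has $|T'|\le\frac{15}{16}k_{j+1,v}$.*
2. *The function of the request equals*
$$\sum_{(T',D',\alpha')}a_{T',D',\alpha'}\;\chi_{T',v}\;\iota_{D',\alpha',v}\;+\;\mathcal E,$$
*where the coefficients have modulus at most $2$. They may depend on the offsets, but not on $\mathbf z$.*
3. *If the cell is inactive, then $\mathcal E=0$. If it is active, then $|\mathcal E|$ is bounded by a fixed function of the bits $(y_{u,v})_{u\in V_{j+1}}$ whose mean is at most $e^{-\beta Kk}$.*

The third lemma is the sampling argument of Maurey and Barron [5].

**Lemma 3.** *Let $\mu$ have scale $M\ge1$, let $B,\Lambda\ge1$, and let $\delta\in(0,1)$. Let $F(\mathbf x)=\sum_\xi a_\xi e^{\mathrm i\langle\xi,\mathbf x\rangle}$ be a finite sum with $\sum|a_\xi|\le B$ and all $\|\xi\|\le\Lambda$. Then some 2-layer network $f$ of width at most $11c_\sigma M\Lambda(B/\delta)^4$ satisfies $\|f-\operatorname{Re}F\|_\mu\le4\delta$.*

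### 4.3 Approximability of the Masked Functions

We now apply Lemma 2 in every cell. Adding up the errors one cell at a time would be too wasteful, because each error would be multiplied by the number of terms produced in unrelated cells. Inclusion–exclusion avoids this.

**Lemma 4.** *Let $T_1,\dots,T_b\subseteq V_0$, and let $\Phi=\prod_v\chi_{T_v,v}\,\chi_{Z_v(\mathbf q),v}$. There is a random function $P$ of cost $Kk_{j_*,b}$ such that $\mathbb E|P(\mathbf z)-\Phi(\mathbf z)|\le2^{-7s}$ for every $\mathbf z$.*

*Proof.* Let $I$ be a downward closed set of cells. A *history on $I$* chooses a reply in each cell of $I$, in increasing order. The request to $(j,v)$ takes its set $T$ from the reply at $(j-1,v)$, or $T=T_v$ if $j=0$. It takes $(D,\alpha)$ from the reply at $(j,v-1)$, or $D=\emptyset$ if $v=1$. These are valid requests by part 1 of Lemma 2.

To each history we attach a *term*. Start from the product $\Phi$. In each cell of $I$, replace the factors that form the function of the request by the chosen summand $a\,\chi_{T',v}\,\iota_{D',\alpha',v}$. Each factor is consumed by at most one cell, so the result does not depend on the order in which incomparable cells are treated. Let $F_I$ be the sum of the terms of all histories on $I$. Then $F_\emptyset=\Phi$. We define $P=F_{\rm all}$, where "all" is the set of all cells.

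*Cost.* Put $k_*=k_{j_*,b}$. In a term of $P$, the remaining indicators involve only the constants $c_{u,b}=0$. The remaining characters involve at most $\sum_vk_{j_*,v}\le2k_*$ digits of leaves. Given the offsets, each such digit depends on at most one input bit. By (4), the coefficients have total modulus at most $\prod_\pi2^{7Kk_\pi}\le2^{21\theta Kk_*}\le 2^{Kk_*}$. So $P$ has cost $Kk_*$.

*Error.* Let $\max I$ be the set of maximal cells of $I$, and put
$$\Delta_I=\sum_{S\subseteq\max I}(-1)^{|S|}F_{I\setminus S}.$$
In the sum of $\Delta_I$ over all downward closed $I$, the coefficient of $F_J$ is $\sum_S(-1)^{|S|}$, where $S$ ranges over the sets of minimal cells of the complement of $J$. This is zero unless $J$ contains all cells. Therefore
$$P-\Phi=\sum_{I\ne\emptyset}\Delta_I .$$

Fix $I\neq\emptyset$, and let $J=I\setminus\max I$. A history on $J$ determines the requests to all cells $\pi\in\max I$. Their functions $\Psi_\pi$ occur as disjoint groups of factors in its term. Adding such a cell $\pi$ to $J$ and summing over its replies replaces $\Psi_\pi$ by $\Psi_\pi-\mathcal E_\pi$. Thus $\Delta_I$ is obtained from $F_J$ by replacing $\Psi_\pi$ with $-\mathcal E_\pi$ for every $\pi\in\max I$. All other characters and indicators have modulus at most $1$.

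In particular, $\Delta_I=0$ unless all cells of $\max I$ are active. In that case, the bounds in part 3 of Lemma 2 for different cells involve disjoint sets of independent bits. There are at most $\prod_{\pi'\in J}2^{6Kk_{\pi'}}$ histories, and each has coefficient at most $2^{|J|}$ in modulus. Every cell of $J$ lies strictly below a cell of $\max I$. So, by (4),
$$\mathbb E|\Delta_I|\le\prod_{\pi'\in J}2^{7Kk_{\pi'}}\prod_{\pi\in\max I}e^{-\beta Kk_\pi}\le\prod_{\pi\in\max I}2^{21\theta Kk_\pi}e^{-\beta Kk_\pi}\le\prod_{\pi\in\max I}e^{-\beta Kk_\pi/2}.$$
Since $\beta K\ge32$ and $k_\pi\ge10s$, each factor on the right is at most $e^{-160s}$. The set $I$ is determined by $\max I$, and there are at most $s^2$ cells. Hence
$$\mathbb E|P-\Phi|\le(1+e^{-160s})^{s^2}-1\le2^{-7s}.\qquad\square$$

*Proof of Proposition 1.* Write $\omega=2\pi a2^{-b}+\omega'$, with $a\in\mathbb Z$ and $|\omega'|\le\pi2^{-b}$.

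By (6), once the offsets are fixed, $e^{2\pi\mathrm ia|\mathbf z|/2^b}$ is a function of modulus one of the $b$ digits of the root. It is therefore a combination of the $2^b$ characters $\prod_v\chi_{T_v,v}$, with coefficients of modulus at most $1$. By (7) and Lemma 4, its product with $(-1)^{\langle\mathbf q,H\rangle}$ has an approximation $P_1$ of cost $Kk_{j_*,b}+b$ and expected error at most $2^{b-7s}\le2^{-6s}$.

Let $P_2$ be the Taylor polynomial of $e^{\mathrm i\omega'|\mathbf z|}$ with $m=\lceil2e\pi n2^{-b}\rceil+6s$ terms. By (3), its error is at most $2^{-6s}$ everywhere. Its monomials have total coefficient modulus at most $e^{|\omega'|n}\le2^m$, so it has cost $m$.

The product $P=P_1P_2$ has expected error at most $3\cdot2^{-6s}\le2^{-4s}$. Since $j_*-j_b\ge(j_*-j_0)/2$, its cost is
$$O\big(n\rho^{(j_*-j_0)/2}+n2^{-(j_*-j_0)/(2\tau)}+s\big).$$
We have $K^{j_*-j_0}\ge n/(10Ks)$ and $s\le n$. So the cost is $O(n^{1-c}s^c)$ for
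$$c=\frac{\min\{\log(1/\rho),\,(\log2)/\tau\}}{2\log K}.\qquad\square$$

### 4.4 From Low Cost to 2-Layer Networks

Let $g,\mu,\epsilon$ be as in Theorem 1. Put $\delta=\epsilon/16$ and $t=\log(nM/\epsilon)$.

**Proposition 2.** *There is an integer $N$ with $2\le N\le e^{O(t)}$ and a function $\Gamma:\{0,\dots,nN\}\to[-1,1]$ such that, for every integer $k\ge1$, some Borel map $Q:\mathbb R^d\to\{0,\dots,N\}^n$ has the following properties.*

1. *The function $\bar g(\mathbf x)=\Gamma(|Q(\mathbf x)|)$ satisfies $\|\bar g-g\|_\mu\le4\delta$.*
2. *For every $P$ of cost $k$, some 2-layer network $f$ of width at most $c_\sigma e^{O(k(t+\log k))}$ satisfies $\|f-\operatorname{Re}P\circ Q\|_\mu\le9\delta$.*

*Proof.* By translating $G$, we may assume $h_i(0)=0$. Set
$$\eta=\frac{\delta}{nM^2},\qquad N=2\Big\lceil\frac{M}{\delta\eta}\Big\rceil+4,\qquad\Gamma(S)=G\big(M\eta(S-nN/2)\big).$$
For integers $-N/2\le a<N/2$, let $\bar h_i(a)=N/2+\lfloor h_i(\eta a)/(M\eta)\rfloor$. This lies in $\{0,\dots,N\}$. Extend $\bar h_i$ to $\mathbb Z$ with period $N$. For a shift $U\in[0,1]$, define
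$$\lambda_i(\mathbf x)=\langle\mathbf u_i,\mathbf x\rangle/\eta+U,\qquad Q_i(\mathbf x)=\bar h_i(\lfloor\lambda_i(\mathbf x)\rfloor).$$
Let $\zeta=\delta2^{-k}/n$. Call $\mathbf x$ *bad* if some $\lambda_i(\mathbf x)$ is within $\zeta$ of an integer. By averaging, we can fix $U$ so that the bad set has measure at most $2n\zeta$.

If $\|\mathbf x\|\le M/\delta$, then $|\lfloor\lambda_i\rfloor|<N/2$. Hence $M\eta(Q_i-N/2)$ is within $2M\eta$ of $h_i(\langle\mathbf u_i,\mathbf x\rangle)$, and $|\bar g-g|\le2nM^2\eta=2\delta$. The remaining points have measure at most $\delta$, and on them $|\bar g-g|\le2$. This proves part 1.

Each factor in a term of $P\circ Q$ has the form $\phi(\lambda_i(\mathbf x))$, where $\phi$ has period $N$, is constant between consecutive integers, and satisfies $|\phi|\le1$. Replace $\phi$ by its Fejér mean of order $J=\lceil kN2^k/(\delta\zeta)\rceil$, which is also bounded by $1$. Let $F$ be the resulting function.

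The Fejér kernel on $[-\frac12,\frac12]$ is at most $1/(4Jy^2)$. So outside the bad set, each factor changes by at most $N/(J\zeta)$. It follows that
$$\|F-P\circ Q\|_\mu\le2^k\Big(\frac{kN}{J\zeta}+4n\zeta\Big)\le5\delta .$$

The total variation of $\phi$ over a period is at most $2N$, so $|\hat\phi(\nu)|\le N/(\pi|\nu|)$ for $\nu\ne0$. Thus $F$ is an exponential sum whose coefficients have total modulus at most $B=(2N(2+\log J))^k$. Since $N\eta\ge2\pi$, its frequencies have norm at most $\Lambda=kJ$. As $\log J=O(k+t)$, Lemma 3 gives part 2. $\square$

### 4.5 Finishing the Proof

*Proof of Theorem 1.* Take $N$ and $\Gamma$ from Proposition 2. The discrete Fourier transform gives
$$\Gamma(S)=\sum_{\omega\in\Omega}\hat\Gamma(\omega)e^{\mathrm i\omega S},\qquad|\Omega|=nN+1,\quad|\hat\Gamma(\omega)|\le1. \tag{8}$$
Let $s=\lceil\log_2((nN+1)/\delta)\rceil$ and $L=\lceil\log_2(N+1)\rceil$. Both are $O(t)$, and $2L\le2^s$.

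Write $\mathbf z\in\{0,\dots,N\}^n$ as $\sum_{r<L}2^r\mathbf z^{(r)}$, with $\mathbf z^{(r)}\in\{0,1\}^n$. Take $L$ independent copies $H^{(r)}$ of the map in Proposition 1, with corresponding approximations $P^{(r)}_{\omega,\mathbf q}$. Define
$$H(\mathbf z)=\sum_{r<L}H^{(r)}(\mathbf z^{(r)}),\qquad P(\mathbf z)=-\sum_{\omega\in\Omega}\sum_{\mathbf q\ne0}\hat\Gamma(\omega)\prod_{r<L}P^{(r)}_{2^r\omega,\mathbf q}(\mathbf z^{(r)}).$$
Then $H(\mathbf z)$ is uniform, and $P$ has cost $k=O(Ln^{1-c}s^c+s)=O(n^{1-c}t^2)$.

By independence, each product approximates $e^{\mathrm i\omega|\mathbf z|}(-1)^{\langle\mathbf q,H(\mathbf z)\rangle}$ with expected error at most $(1+2^{-4s})^L-1\le2^{-3s}$. There are at most $2^{2s}$ products. By (2) and (8), for every $\mathbf z$,
$$\mathbb E\,\big|P(\mathbf z)-\Gamma(|\mathbf z|)\big(1-2^s\mathbf 1\{H(\mathbf z)=0\}\big)\big|\le2^{-s}\le\delta .$$

Take $Q$ from Proposition 2 for this $k$, and let $A=\{\mathbf x:H(Q(\mathbf x))=0\}$. Then $\mathbb E\,\mu(A)=2^{-s}$. By Markov's inequality, some outcome satisfies both
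$$\mu(A)\le2\cdot2^{-s}\qquad\text{and}\qquad\|P\circ Q-\bar g\,(1-2^s\mathbf 1_A)\|_\mu\le3\delta .$$
Fix such an outcome. Proposition 2 gives a network $f$ of width $c_\sigma\exp(O(n^{1-c}t^3))$ with
$$\|f-g+2^s\bar g\,\mathbf 1_A\|_\mu\le9\delta+3\delta+4\delta=\epsilon .$$
So the error outside $A$ is at most $\epsilon$, and the error on $A$ is at most $\epsilon+2^s\mu(A)\le3$. Finally, $\mu(A)\le2\delta\le\epsilon$. $\square$

## A Technical Proofs

### A.1 Proof of Lemma 1

Complementing both inputs turns an OR into a negated AND, so we may assume that all gates are ANDs. With $a=(-1)^y$ and $a'=(-1)^{y'}$, we have $(-1)^{y\wedge y'}=\frac12(1+a+a'-aa')$. For $w\in\mathbb C$, let
$$\psi_w=\prod_{i=1}^m\frac{1+w(a_i+a_i')-w^2a_ia_i'}{2}.$$
Then $\psi_1=\psi$, and the coefficient of $w^r$ in $\psi_w$ has degree $r$. Also $\mathbb E|\psi_w|=U(w)^m$, where $U(w)$ is the mean modulus of one factor.

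Comparison with the $L_2$ norm gives $U(w)\le(1+|w|^2)/2$. At $w=\mathrm i$, a factor takes the values $1+\mathrm i,\ 1-\mathrm i,\ 0,\ 0$, so $U(\mathrm i)=1/\sqrt2$. By continuity, there is $r_0\in(0,1)$ such that $U(e^{r+\mathrm i\varphi})\le\frac34$ whenever $|r|\le r_0$ and $|\varphi-\frac\pi2|\le r_0$. Put $r=r_0/120$ and $\gamma=r^2$.

By duality, it suffices to prove $|\mathbb E\,\phi\psi|\le e^{-\gamma m}$ for every $\phi$ with $|\phi|\le1$ that is orthogonal to all polynomials of degree at most $(1-\gamma)m$. For such $\phi$, we can write $\mathbb E\,\phi\psi_w=w^lF(w)$, where $F$ is a polynomial and $l>(1-\gamma)m$.

On the circle $|w|=e^r$ we have $U\le e^r\cosh r\le e^{r+r^2}$. Hence $\log|F|\le m(\gamma r+r^2)\le2mr^2$ there. On the arc $|\varphi-\frac\pi2|\le r_0$ of this circle, we have $\log|F|\le m\log\frac34\le-m/4$.

The Poisson kernel of this circle at the point $1$ is at least $\tanh(r/2)\ge r/3$. So the arc has harmonic measure at least $(r/3)(r_0/\pi)\ge12r^2$. Since $\log|F|$ is subharmonic,
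$$\log|\mathbb E\,\phi\psi|=\log|F(1)|\le2mr^2-3mr^2=-\gamma m.\qquad\square$$

### A.2 Proof of Lemma 2

In an inactive cell $|V_j|\le k$, so $|T|\le k$ in all cases. Every reply will have $D'=T\cup D$. Hence $|D'|\le2k=2\theta k_{j,v+1}$.

For $S\subseteq V_j$, let $W(S)$ consist of the children of $S$ and, if the cell is active, their matched partners. Then $|W(D')|\le4Kk$ and $|W(D)|\le4\theta Kk$.

Let $\psi=\prod_{u'}(-1)^{\tilde y_{u',v}}$, where $u'$ ranges over the children of $T$. This is a fixed function of the $v$-th digits in $W(T)$. By (5),
$$\chi_{T,v}\,\iota_{D,\alpha,v-1}=\psi\sum_{\alpha'\in\{0,\dots,K\}^{D'}}\iota_{D',\alpha',v}\;\phi_{\alpha'}.$$
Here, once the offsets are fixed, each $\phi_{\alpha'}$ is a $\{0,\pm1\}$-valued function of the $v$-th digits in $W(D)$.

Below we choose a polynomial $p$ in the $v$-th digits of $W(T)$, depending only on $T$ and the cell, with $\mathbb E|\psi-p|\le1$. We replace $\psi$ by $p$ and expand each $p\phi_{\alpha'}$ in characters. In a starting cell, we also multiply each character by $\chi_{Z_v(\mathbf q),v}$. The coefficients have modulus at most $\mathbb E|p|\le2$, and the error satisfies $|\mathcal E|\le|\psi-p|$.

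The replies are the triples that occur for some choice of offsets. There are at most $2^{4Kk}(K+1)^{2k}\le2^{6Kk}$ of them. It remains to choose $p$ and to bound $|T'|$.

*Inactive cells.* Take $p=\psi$. A bound on $|T'|$ is needed only in a starting cell. There $k=|V_j|/\rho$, so $|D|\le|V_j|/8$. Each $T'$ is the symmetric difference of three sets: the children of $T$, a set of children of $D$, and $Z_v(\mathbf q)$.

At least $|V_j|/8$ nodes lie in the support of the codeword and outside $D$. Exactly half the children of each such node belong to $T'$. Therefore $|T'|\le\frac{15}{16}|V_{j+1}|=\frac{15}{16}k_{j+1,v}$.

*Active cells.* If $|T|\le k/16$, take $p=\psi$, which has degree at most $2K|T|\le Kk/8$.

Otherwise, both $T$ and its complement have at least $k/16$ nodes, because $|T|\le\frac{15}{16}k$ and $|V_j|\ge k$. So the number $m$ of edges leaving $T$ satisfies $\gamma m\ge\gamma\kappa Kk/16=\beta Kk$.

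An edge inside $T$ contributes $(-1)^{(y\wedge y')+(y\vee y')}=(-1)^{y+y'}$ to $\psi$. Together, these edges give a character of degree $K|T|-m$. The edges leaving $T$ contribute $m$ ANDs and ORs on disjoint pairs of bits. Applying Lemma 1 to their product gives $p$ with
$$\deg p\le K|T|-\gamma m,\qquad\mathbb E|\psi-p|\le e^{-\beta Kk}.$$

In both cases $\deg p\le(\frac{15}{16}-\beta)Kk$. Consequently,
$$|T'|\le\deg p+|W(D)|\le\big(\tfrac{15}{16}-\beta+4\theta\big)Kk\le\tfrac{15}{16}\rho Kk=\tfrac{15}{16}k_{j+1,v}.\qquad\square$$

### A.3 Proof of Lemma 3

The function $\operatorname{Re}F$ is the expectation of a random function $B'\cos(\langle\xi,\mathbf x\rangle+\varphi)$, where $B'=\sum|a_\xi|\le B$ and $|\varphi|\le\pi$. An average of $\lceil B^2/\delta^2\rceil$ independent copies has expected squared $L_2(\mu)$ error at most $\delta^2$. Fix an average with error at most $\delta$.

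Put $R=\Lambda MB/\delta+\pi$, and replace $\cos y$ by $\cos\min\{|y|,R\}$. This changes the average only where $\|\mathbf x\|>MB/\delta$. That set has measure at most $\delta/B$, so the $L_1(\mu)$ error grows by at most $2\delta$.

By Assumption 1, the truncated cosine is approximated within $\delta/B$ by a constant plus at most $c_\sigma RB/\delta\le5c_\sigma M\Lambda(B/\delta)^2$ neurons. This adds error at most $\delta$. There are at most $2(B/\delta)^2$ cosines, and one more neuron supplies the constant term. $\square$

## B Proof of Theorem 2

**Part 1.** Apply Theorem 1 with accuracy $1/d$. For large $d$, the width is at most $c_\sigma\exp(d^{1-c/2})$. For every $\eta>0$, sublinearity and continuity at $0$ give a constant $C_\eta$ such that
$$\ell(u)\le C_\eta+\eta u\qquad\text{and}\qquad\ell(u)\le\eta+C_\eta u\qquad\text{for all }u\ge0 .$$
Use the first bound on $A$ and the second outside $A$. This gives $\mathbb E_\mu\,\ell(|f-g|)\le4\eta+2C_\eta/d$. With $\eta=\epsilon/5$, the right side is at most $\epsilon$ for large $d$.

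**Part 2.** Fix an even Schwartz probability density on $\mathbb R$ whose characteristic function vanishes outside $[-1,1]$. One example is the normalized square of the Fourier transform of an even smooth bump on $[-\frac12,\frac12]$.

Put $\lambda=d^3$. Let $\mathbf Z\in\mathbb R^d$ have independent coordinates drawn from this density, rescaled so that $\lambda\,\mathbb E\|\mathbf Z\|^2=1/100$. The scaling factor is of order $d^{-2}$. So, for a universal $C_1$,
$$\mathbb E\,e^{\mathrm i\langle\xi,\mathbf Z\rangle}=0\qquad\text{whenever }\|\xi\|>C_1d^{5/2}. \tag{9}$$
Let $\mathbf Y$ be independent of $\mathbf Z$ and uniform on the unit sphere. Let $\mu$ be the law of $\mathbf Y+\mathbf Z$, which has scale $2$ by Markov's inequality. Let
$$g(\mathbf x)=\cos\big(\lambda\min\{\|\mathbf x\|^2,4\}\big).$$
This is a radial $(d,d^3)$-superposition.

Write a network of width $w\le d^{d/4}$ as $f=\sum_{i\le w}f_i(\langle\mathbf v_i,\cdot\rangle)$, with unit vectors $\mathbf v_i$ and Borel functions $f_i$ of polynomial growth. Call a unit vector $\mathbf y$ *good* if its distance from every line $\mathbb R\mathbf v_i$ exceeds $C_1/\sqrt d$. A uniform unit vector lies within distance $r\le1$ of a given line with probability at most $r^{d-1}$. Hence $\mathbf Y$ is good with probability $1-o(1)$.

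Fix a good $\mathbf y$, and let $\phi=\cos(\lambda+2\lambda\langle\mathbf y,\mathbf Z\rangle)$. Consider the signed measure $S\mapsto\mathbb E[\phi\,\mathbf 1\{\langle\mathbf v_i,\mathbf Z\rangle\in S\}]$ on $\mathbb R$. Its Fourier transform at $r$ is a combination of the two values $\mathbb E\,e^{\mathrm i\langle r\mathbf v_i\pm2\lambda\mathbf y,\mathbf Z\rangle}$. Both vanish by (9), so the measure is zero. All moments of $\mathbf Z$ are finite, and therefore $\mathbb E[f(\mathbf y+\mathbf Z)\phi]=0$.

For large $d$, (9) also gives $\mathbb E\phi^2=\frac12$. Moreover, $|g(\mathbf y+\mathbf Z)-\phi|\le\lambda\|\mathbf Z\|^2$. If $\|\mathbf Z\|\le1$, this follows by expanding $\|\mathbf y+\mathbf Z\|^2$. Otherwise the right side exceeds $2$. Thus
$$\mathbb E\,|(g-f)(\mathbf y+\mathbf Z)|\ge\mathbb E[(g-f)(\mathbf y+\mathbf Z)\,\phi]\ge\tfrac12-\tfrac1{100}.$$
Averaging over $\mathbf Y$ gives $\|f-g\|_\mu\ge\frac14$ for large $d$.

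Finally, $a_\ell=\inf_{u\ge1/8}\ell(u)/u$ is positive, and $\ell(u)\ge a_\ell(u-\frac18)$ for all $u\ge0$. So $\mathbb E_\mu\,\ell(|f-g|)\ge a_\ell/8$. $\square$

## C Bounded Losses

**Proposition 3.** *In the setting of Theorem 1, some 2-layer network $f$ of width at most $c_\sigma\exp(O(\sqrt n\log^3(nM/\epsilon)))$ satisfies $\mathbb E_\mu\min\{1,|f-g|\}\le\epsilon$. If its output is clipped to $[-1,1]$, its mean squared error is at most $4\epsilon$.*

*Proof.* We use Proposition 2 and (8), with $s=\lceil\log(3(nN+1)/\delta)\rceil$. Let $r_1,\dots,r_n$ be independent and uniform in $[0,2\pi)$. For $\omega\in\Omega$, let $\vartheta_i(z_i)\in[-\pi,\pi)$ be congruent to $\omega z_i+r_i$ modulo $2\pi$, and put $\Theta=\sum_i\vartheta_i(z_i)$. Then $e^{\mathrm i\omega|\mathbf z|}=e^{-\mathrm i\sum r_i}e^{\mathrm i\Theta}$.

For fixed $\mathbf z$, Hoeffding's inequality gives $|\Theta|\le\pi\sqrt{2ns}$ except with probability $2e^{-s}$. On this event, by (3), the Taylor polynomial of $e^{\mathrm i\Theta}$ with $m=\lceil e^2\pi\sqrt{2ns}\rceil+s$ terms has error at most $e^{-s}$. This polynomial has cost $O(m\log n)$.

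Substituting into (8) gives a random $P$ of cost $O(\sqrt n\,t^2)$ such that $\mathbb E\min\{1,|P(\mathbf z)-\Gamma(|\mathbf z|)|\}\le\delta$ for every $\mathbf z$. Average over $\mathbf z=Q(\mathbf x)$, fix the $r_i$, and apply Proposition 2. The total error is at most $14\delta\le\epsilon$. After clipping, the squared error is pointwise at most $4\min\{1,|f-g|\}$. $\square$

**The lower bound in Remark 3.** We use Theorem 1.2 of [18], on which nothing else in this paper depends. It states the following for large $m$. If an integer matrix $B$ with no zero entries agrees in sign with $(-1)^{\langle\mathbf a,\mathbf b\rangle}$ on at least two thirds of the pairs $\mathbf a,\mathbf b\in\{0,1\}^m$, then
$$\log(2+\operatorname{rank}B)\cdot\log(2+\max|B_{\mathbf a\mathbf b}|)=\Omega(\sqrt m).$$

Let $d=3m$, and let $\mu$ be uniform on the points $\mathbf x=(\mathbf a+\mathbf b,\mathbf 1-\mathbf a,\mathbf 1-\mathbf b)$. On these points, the radial function $g(\mathbf x)=\cos(\pi(\|\mathbf x\|^2-2m)/2)$ equals $(-1)^{\langle\mathbf a,\mathbf b\rangle}$. Suppose that a ReLU network with width and parameter magnitudes at most $W$ is within $\frac12$ of $g$ on two thirds of them.

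Round its parameters to multiples of $1/D$, for an integer $2\le D\le\mathrm{poly}(Wd)$, so that its values change by at most $\frac14$. Call the result $f$. Then $2D^2f+1$ is a matrix of odd integers, and it has the correct sign on two thirds of the pairs. Its entries have magnitude at most $\mathrm{poly}(Wd)$. Each neuron gives a matrix with at most $\mathrm{poly}(Wd)$ distinct rows, so the rank is also at most $\mathrm{poly}(Wd)$. Hence $\log W=\Omega(d^{1/4})$.
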